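# A $\kappa^{2/3}$ Lower Bound for Safe Online Convex Optimization with Growing Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider safe online convex optimization with unknown smooth and strongly convex constraints whose feasible sets grow over time, as introduced by Hutchinson and Alizadeh. With the best step size, their dynamic regret bound is $\mathcal O(\sqrt{\kappa ST})$, where $\kappa$ is the condition number of the constraints and $S$ is one plus a known bound on the normalized path length. We prove that, in dimension polynomial in $T$ and $\kappa$, every safe player suffers regret $\Omega(\min\{T,\sqrt{ST}+\kappa^{2/3}S\})$. A deterministic safe algorithm matches this in every dimension, up to a factor $\log(2\kappa)$ on the last term. Two dimension-free rates are settled with no logarithmic gap: the best constant in front of $\sqrt{ST}$ is $\Theta(\kappa^{1/3})$, and the minimax regret against a fixed, initially feasible action is $\Theta(\min\{T,\sqrt T+\kappa^{2/3}\})$. If the constraint may be measured at infeasible points, our upper bounds hold with $\sqrt\kappa$ in place of $\kappa^{2/3}$.**

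## I. Introduction

In safe online convex optimization (OCO), a player must obey a constraint that she learns about only through her own actions. Hutchinson and Alizadeh [1] study this problem when each action returns one value and one gradient of a smooth, strongly convex constraint function. Their most general result [1, Theorem 2] lets this function change in every round, provided that its feasible set never shrinks. Their algorithm ROGD is then always feasible and has dynamic regret at most

$$\Big(\kappa-\frac12\Big)G^2\eta T+\frac{D^2+DP}{\eta}.$$

Here $\eta$ is the step size, $G$ bounds the cost gradients, $D$ bounds the diameter, and $P$ bounds the path length of the optimal actions. With $S=1+P/D$, the best step size gives $\mathcal O(GD\sqrt{\kappa ST})$. A player who knows the constraints can achieve $\mathcal O(GD\sqrt{ST})$ by projected gradient descent [2].

The loss comes from the fact that ROGD is only guaranteed to close a fraction $1/\kappa$ of the distance to its target in each round. Experience with accelerated methods suggests that $1/\sqrt\kappa$ should be possible. We show that, in high dimension, the correct time scale is instead $\kappa^{2/3}$. Up to universal constants, and with $P$ known, the dimension-free minimax dynamic regret lies between

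$$GD\min\{T,\sqrt{ST}+\kappa^{2/3}S\}\quad\text{and}\quad GD\min\{T,\sqrt{ST}+\kappa^{2/3}\log(2\kappa)S\}.$$

The algorithm behind this upper bound optimizes over probability measures, and we do not claim that it is computationally efficient. Two variants that use only Euclidean projections attain $\mathcal O(GD\kappa^{1/3}\sqrt{ST})$ dynamic regret and $\mathcal O(GD(\sqrt T+\kappa^{2/3}))$ static regret.

The lower bound turns the growth of the feasible set against the player. The adversary enlarges the set just enough that she never measures on its boundary. In the interior, the gradient can be altered without changing the set, and the adversary alters it to reveal almost nothing.

### A. Related work

Safe OCO with a fixed constraint has been studied with noisy linear feedback [3], multi-point feedback [4], and subgradient feedback from a strictly feasible start [5]. The work [6] treats constraints that change slowly, whereas the functions here may change abruptly. We know of no earlier improvement on [1, Theorem 2] under its own assumptions, and of no lower bound for that setting that grows with $\kappa$.

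For a fixed smooth constraint, [7] gives safe offline methods and [8] gives accelerated methods without a safety requirement. The $\Omega(\sqrt{ST})$ bound for general comparator sequences is due to [9], and we claim no novelty for that term. Recent lower bounds for linear minimization oracles [10], [11] concern a different form of access to the feasible set.

Our proofs borrow several tools. Revealing one hidden coordinate per query goes back to [12], with smoothed and randomized versions in [13], [14]. We smooth maxima as in [15]. The algorithm uses the optimistic and pessimistic bounds of [1] and relaxed projections [16]. Its two averaging weights resemble those of intermediate gradient methods [17]. The appendix uses the classical representation of distance by random half-spaces, together with a sum of modified entropies over a family of sets, an idea found in [18].

### B. Paper organization

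Section II fixes the model, and Section III proves the lower bound. The algorithm is described in Section IV and analyzed in Section V. Section VI treats infeasible measurements, and Section VII concludes.

### C. Notation

The norm $\|\cdot\|$ is Euclidean, $\Pi_{\mathcal Z}$ is the projection onto $\mathcal Z$, $e_i$ is a standard basis vector, and $[n]=\{1,\dots,n\}$. The symbols $\mathcal O,\Omega,\Theta$ hide only universal constants. We use the smoothed maximum

$$\operatorname{sm}(\alpha,\beta):=\max_{\theta\in[0,1]}\{\theta\alpha+(1-\theta)\beta+\theta(1-\theta)\}.$$

It is convex and nondecreasing. It is at least $\max\{\alpha,\beta\}$, with equality when $|\alpha-\beta|\ge1$. Its gradient is $(\theta,1-\theta)$, where $\theta=\Pi_{[0,1]}((1+\alpha-\beta)/2)$.

## II. Problem setup

We use the model of [1, Section V]. The action set $\mathcal X\subseteq\mathbb R^d$ is closed and convex. An *instance* consists of differentiable convex costs $f_1,\dots,f_T$ and constraints $g_1,\dots,g_{T+1}$. Write $\mathcal G_t=\{x:g_t(x)\le0\}$ and $\mathcal Y_t=\mathcal X\cap\mathcal G_t$. In round $t\in[T]$, the player:

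1) selects $x_t\in\mathcal X$,
2) pays $f_t(x_t)$,
3) receives $\nabla f_t(x_t)$, $g_{t+1}(x_t)$ and $\nabla g_{t+1}(x_t)$.

A run is *safe* if $x_t\in\mathcal Y_t$ for all $t$. Every instance satisfies the following.

*Assumption 1 (Bounded gradients):* $\|\nabla f_t\|\le G$ on $\mathcal X$.

*Assumption 2 (Bounded action set):* The diameter of $\mathcal X$ is at most $D$.

*Assumption 3 (Feasible start and growth):* $\mathbf 0\in\mathcal Y_1$ and $\mathcal G_1\subseteq\dots\subseteq\mathcal G_{T+1}$.

*Assumption 4 (Conditioning):* With $\kappa:=L/M>1$, all $x,y\in\mathcal X$ satisfy

$$\tfrac M2\|y-x\|^2\le g_t(y)-g_t(x)-\nabla g_t(x)^\top(y-x)\le\tfrac L2\|y-x\|^2 .$$

The regret against comparators $u_t\in\mathcal Y_t$ is

$$R_T(u):=\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big),$$

and their path length is $\sum_{t<T}\|u_{t+1}-u_t\|$. The *dynamic regret* $R_T^d$ of [1] uses the minimizers $x_t^*$ of $f_t$ on $\mathcal Y_t$, whose path length is denoted $P_T$. The *static regret* $R_T^s$ uses the best fixed point of $\mathcal Y_1$. The player knows $\mathcal X,T,D,G,L,M$ and a path budget $P\ge0$. We set $S:=1+P/D$.

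## III. Lower bound

**Theorem 1:** There is a universal $c>0$ with the following property. For all $T\ge1$, $D,G>0$, $L>M>0$ and $P\ge0$, there is an action set $\mathcal X$, of dimension polynomial in $T$ and $\kappa$, such that every randomized player who is safe with probability at least $1/2$ on each instance satisfies

$$\mathbb E R_T^d\ \ge\ c\,GD\min\{T,\ \sqrt{ST}+\kappa^{2/3}S\}$$

on some instance fixed in advance. In this instance the minimizers $x_t^*$ are unique, lie in $\mathcal Y_1$, and satisfy $P_T\le P$.

We first construct the instances that give the term $\kappa^{2/3}S$, then establish their properties, and then prove the theorem.

### A. Construction

Rescaling space and costs, we may take $D=\sqrt2$, $G=1$ and

$$\mathcal X=\{x\in\mathbb R^d:x\ge0,\ \|x\|\le1\}.$$

Multiplying the constraints by a constant shows that only the ratio $L/M$ matters.

There are $K$ phases of $n$ rounds each. We identify round $t=(k-1)n+i$ with the pair $(k,i)\in[K]\times[n]$. An instance is indexed by an injection $\iota$ from the labels $\mathcal L=[K]\times\{0,\dots,2n\}$ into $[d]$, and $x[l,j]$ denotes coordinate $\iota(l,j)$ of $x$. In phase $k$ the player wants to increase $x[k,0]$. She is held back by $2n$ walls, each of which recedes if she increases the corresponding coordinate $x[k,j]$.

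Let $r(x)=(\|x\|^2-2)/16$, which lies in $[-\frac18,-\frac1{16}]$ on $\mathcal X$. For $k\in[K]$ and $0\le i\le n$, define the vector of walls $y^{k,i}(x)$, indexed by $(l,j)\in[K]\times[2n]$, by

$$y^{k,i}_{l,j}(x):=160\sqrt n\Big(r(x)+x[l,0]-\sqrt n\,x[l,j]-\frac{i}{32n}\mathbb 1\{l=k\}\Big).$$

This entry is an affine function of $z(x):=160n\,(r(x),x)\in\mathbb R^{1+d}$, with gradient

$$b_{l,j}:=n^{-1/2}(1,e_{\iota(l,0)})-(0,e_{\iota(l,j)}).$$

Let $Q_{k,i}$ be the set of vectors $p\ge0$ with $\|p\|\le1$ and $1\le\mathbf 1^\top p\le\sqrt n$ that are supported on the walls with $l>k$, or with $l=k$ and $j\ge i$. Put $Vp=\sum p_{l,j}b_{l,j}$. On $Q_{k,i}$,

$$\|Vp\|^2=\frac{(\mathbf 1^\top p)^2}{n}+\frac1n\sum_l\Big(\sum_jp_{l,j}\Big)^2+\|p\|^2\le3. \tag{1}$$

We combine the walls into

$$h_{k,i}(x):=\max_{p\in Q_{k,i}}\Big\{p^\top y^{k,i}(x)-\tfrac16\|Vp\|^2\Big\}.$$

Let $u^k$ have coordinates $u^k[k,0]=\frac12$ and $u^k[k,j]=\frac1{2\sqrt n}$ for $j\in[2n]$, with all others zero. Thus $\|u^k\|^2=\frac34$. Set $g_1=2h_{1,0}-8$ and, for $t=(k,i)$,

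$$g_{t+1}(x):=\operatorname{sm}\big(2h_{k,i}(x)-8,\ \ y^{k,i}_{k,i}(x)-6\big), \tag{2}$$

$$f_t(x):=\tfrac1{24}\operatorname{sm}\big(9-24\,x[k,0],\ \ \|x-u^k\|^2\big). \tag{3}$$

If $Kn<T$, the last cost and constraint are repeated. If $Kn>T$, the sequence is truncated.

The first argument in (2) will determine the feasible set. The second, which involves only one wall, will determine what the player sees.

### B. Supporting lemmas

The first lemma checks that the construction belongs to the model.

**Lemma 1:** The instance (2)–(3) satisfies Assumptions 1–4 with condition number at most $(900n)^{3/2}$. In phase $k$, the cost is nonnegative and vanishes only at $u^k$, and $u^k\in\mathcal Y_1$. Moreover, $\mathcal G_t\subseteq\{h_{k,i-1}\le4\}$ for $t=(k,i)$.

*Proof: Costs.* The function $f_t$ is convex. Its gradient is a convex combination of $-e_{\iota(k,0)}$ and $(x-u^k)/12$, so it has norm at most $1$. Also $f_t(x)\ge\|x-u^k\|^2/24$, and $f_t(u^k)=\operatorname{sm}(-3,0)/24=0$.

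*Sets.* For $i\ge1$, the unit vector at $(k,i)$ belongs to $Q_{k,i}$, so (1) gives $y^{k,i}_{k,i}\le h_{k,i}+\frac12$. Hence $h_{k,i}(x)\le4$ implies $g_{t+1}(x)\le\operatorname{sm}(0,-\frac32)=0$. Conversely, $g_{t+1}\ge2h_{k,i}-8$. Therefore

$$\mathcal G_{t+1}=\{h_{k,i}\le4\}.$$

We have $h_{k,i}\le h_{k,i-1}$ and $h_{k+1,0}\le h_{k,n}$, because in each case the set $Q$ does not grow and the remaining walls do not increase. This proves that the sets are nested, and it proves the last claim. All entries of $y^{1,0}$ are negative at $\mathbf 0$ and at every $u^k$, so these points lie in $\mathcal Y_1$.

*Conditioning.* Regard $h_{k,i}$ as a convex function of $z\in\mathbb R^{1+d}$. If $p,p'$ are maximizers at $z,z'$, adding their optimality conditions gives

$$\tfrac13\|Vp-Vp'\|^2\le(Vp-Vp')^\top(z-z').$$

So this function is differentiable, and its gradient $Vp$ is $3$-Lipschitz in $z$. Both $Vp$ and $b_{k,i}$ have norm at most $\sqrt3$ and first coordinate in $[n^{-1/2},1]$.

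It follows that each constraint has the form $g=\Gamma\circ z$, where $\Gamma$ is convex and its first partial derivative $\partial_0\Gamma$ lies in $[n^{-1/2},2]$. By the formula for the gradient of $\operatorname{sm}$, the Lipschitz constant of $\nabla\Gamma$ is at most $6+\frac12(3\sqrt3)^2\le20$. For $x,x'\in\mathcal X$, with $z=z(x)$ and $z'=z(x')$,

$$\begin{aligned}&g(x')-g(x)-\nabla g(x)^\top(x'-x)\\&\quad=\big[\Gamma(z')-\Gamma(z)-\nabla\Gamma(z)^\top(z'-z)\big]+10n\,\partial_0\Gamma(z)\|x'-x\|^2 .\end{aligned}$$

The bracket lies in $[0,10\|z'-z\|^2]$. Since $r$ is $\frac18$-Lipschitz on $\mathcal X$, we have $\|z'-z\|^2\le26000n^2\|x'-x\|^2$. The whole expression therefore lies between $10\sqrt n\|x'-x\|^2$ and $260020n^2\|x'-x\|^2$. The ratio of these coefficients is less than $27000n^{3/2}=(900n)^{3/2}$. ∎

We say that round $(k,i)$ *exposes* the labels $(k,0)$ and $(k,i)$. Put $\tau=1/(320n^{3/2})$. A point $x$ is *blind at $t$* if $x[l,j]\le\tau$ for every label not exposed before round $t$. The next lemma shows that a blind feasible action is both costly and uninformative.

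**Lemma 2:** Let $x\in\mathcal Y_t$ be blind at $t=(k,i)$. Then $f_t(x)\ge\frac18$, and all $x'$ in a neighborhood of $x$ satisfy

$$f_t(x')=\tfrac38-x'[k,0],\qquad g_{t+1}(x')=y^{k,i}_{k,i}(x')-6 .$$

*Proof:* Let $\chi=r(x)+x[k,0]$. Take $p$ equal to $n^{-1/2}$ on the walls $(k,n+1),\dots,(k,2n)$, which are never exposed, and zero elsewhere. Then $p\in Q_{k,i-1}$, so Lemma 1 and (1) give

$$4\ge h_{k,i-1}(x)\ge160n\Big(\chi-\sqrt n\,\tau-\frac{i-1}{32n}\Big)-\frac12 .$$

As $160n^{3/2}\tau=\frac12$, this yields $\chi\le\frac i{32n}$, and so $x[k,0]\le\frac1{32}+\frac18\le\frac14$. The first argument in (3) is thus at least $3$, while the second is at most $\frac74$ because $x,u^k\ge0$. This proves the claims about $f_t$.

Next let $Y=160\sqrt n\,(\chi-\frac i{32n})\le0$. Since $x\ge0$, every wall with $l=k$ satisfies $y^{k,i}_{k,j}(x)\le Y\le Y/2$. For $l>k$, blindness and $r(x)+2\tau\le-\frac1{32}$ give

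$$2y^{k,i}_{l,j}(x)\le160\sqrt n\,\big(2r(x)+2\tau\big)\le160\sqrt n\,\big(r(x)-\tfrac1{32}\big)\le Y .$$

Because $\mathbf 1^\top p\ge1$ on $Q_{k,i}$ and $Y\le0$, we obtain $2h_{k,i}(x)\le Y$.

The label $(k,i)$ was not exposed earlier, so $y^{k,i}_{k,i}(x)\ge Y-160n\tau\ge Y-\frac12$. At $x$, the second argument in (2) therefore exceeds the first by at least $\frac32$. By continuity, the gap exceeds $1$ near $x$. ∎

The last lemma shows that the player cannot find a coordinate before it is exposed. Let $N=\min\{T,Kn\}$.

**Lemma 3:** Consider any family of instances indexed by $\iota$. Suppose that, for $t=(k,i)\le N$, the feedback at every $x\in\mathcal Y_t$ that is blind at $t$ equals $\Phi_t(x,\iota(k,0),\iota(k,i))$ for a fixed function $\Phi_t$. Let $d\ge|\mathcal L|(1+4T/\tau^2)$. Then, for each player as in Theorem 1, there is an $\iota$ for which $x_1,\dots,x_N$ are all feasible and blind with probability at least $1/4$.

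*Proof:* Draw $\iota$ uniformly. Alongside the true run, consider an auxiliary run with the same random seed, in which the feedback is always given by $\Phi_t$. On histories where the player is undefined, let her play $\mathbf 0$.

The auxiliary action at time $t$ is determined by the seed and the images of the previously exposed labels. At most $\tau^{-2}$ of its coordinates exceed $\tau$. Conditionally, the image of each other label is uniform on at least $d-|\mathcal L|$ coordinates. So the probability that some auxiliary action is not blind is at most

$$\frac{T|\mathcal L|}{\tau^2(d-|\mathcal L|)}\le\frac14 .$$

With probability at least $\frac12-\frac14$, the true run is safe and the auxiliary run is blind. On this event the two runs agree through round $N$, by induction on $t$. Averaging over $\iota$ finishes the proof. ∎

### C. Proof of Theorem 1

*Proof:* Take $K=\min\{T,\lfloor S\rfloor\}$. We use two families of instances, with $d$ large enough for both. In each, the minimizer changes at most $K-1$ times, so $P_T\le P$. Every term of the regret is nonnegative on every run.

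First suppose that $\kappa\ge27000$, and use (2)–(3) with $n=\lfloor\kappa^{2/3}/900\rfloor$. By Lemmas 1–3, some instance has

$$\mathbb ER_T^d\ge\tfrac1{32}\min\{T,Kn\}=\Omega(\min\{T,\kappa^{2/3}S\}). \tag{4}$$

The second family is a version of the classical one [12], and it applies to every $\kappa$. Take $n=\lceil T/K\rceil$ and $g_t(x)=\frac M2(\|x\|^2-1)$. Redefine $u^k=n^{-1/2}\sum_{j\in[n]}e_{\iota(k,j)}$, and for $t=(k,i)$ let

$$f_t(x)=\tfrac1{16\sqrt n}\operatorname{sm}\big(8-16\sqrt n\,x[k,i],\ \|x-u^k\|^2\big).$$

As before, $f_t$ is convex and nonnegative, has gradient norm at most $1$, and vanishes only at $u^k$. At a blind point, its first argument exceeds $4$ and its second is at most $2$. There $f_t$ is at least $1/(4\sqrt n)$ and locally equals $\frac1{2\sqrt n}-x[k,i]$. Since $n\le2T/K$, Lemma 3 gives an instance with

$$\mathbb ER_T^d\ge\frac{T}{16\sqrt n}=\Omega(\min\{T,\sqrt{ST}\}). \tag{5}$$

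If $\kappa<27000$, then $\min\{T,\kappa^{2/3}S\}\le900\min\{T,\sqrt{ST}\}$, so (5) suffices. Otherwise we take the larger of (4) and (5). ∎

*Remark 1:* The proof identifies the functions on a neighborhood of each action. Theorem 1 therefore also holds if the feedback includes cost values, or higher derivatives of $f_t$ and $g_{t+1}$ at $x_t$ where they exist.

## IV. Algorithm

The feedback in round $t$ determines the quadratic

$$q_t(x):=\tfrac2M\big(g_{t+1}(x_t)+\nabla g_{t+1}(x_t)^\top(x-x_t)\big)+\|x-x_t\|^2 .$$

As in [1], Assumption 4 gives an optimistic and a pessimistic bound on $\mathcal X$:

$$q_t(x)\le\tfrac2Mg_{t+1}(x)\le q_t(x)+\kappa\|x-x_t\|^2 . \tag{6}$$

In particular, $q_t\le0$ on each of $\mathcal Y_1,\dots,\mathcal Y_{t+1}$.

Algorithm 1 runs in epochs $I_1,I_2,\dots$. Before epoch $k$, a *guide* supplies a target $m_k\in\mathcal X$ and a spread $s_k\ge0$, with $m_1=\mathbf 0$. After the epoch, it must supply an *admissible* pair $(m_{k+1},s_{k+1})\in\mathcal X\times[0,\infty)$, meaning that

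$$q_t(m_{k+1})+s_{k+1}^2\le0\quad\text{for all }t\in I_k . \tag{7}$$

Within an epoch, the player keeps a feasible *anchor* $a$ and a possibly infeasible *heading* $v$, and plays between them. If the feedback requires a large change of heading, she only turns. Otherwise she also advances the anchor.

---

**Algorithm 1: Anchored Safe Descent**

Set $H=11\kappa^{2/3}$ and $a=\mathbf 0$. For $k=1,2,\dots$, do the following.

1. Set $a_k=a$, $v=a$ and $w_k=\|m_k-a_k\|$. With the convention $0/0=1$, set
$$n_k=1+\Big\lfloor\frac{Hw_k}{w_k+s_k}\Big\rfloor,\qquad\lambda=n_k^{-1/2},\qquad\sigma=\frac{(w_k+s_k)^2}8,$$
where the convention applies to the ratio $w_k/(w_k+s_k)$. Let
$$\mathcal Z=\{(a_k+z)/2:\ z\in\mathcal X,\ \|z-m_k\|\le w_k/8\}.$$
2. In each of the next $4n_k$ rounds, stopping after round $T$:
   - Play $x_t=(1-\lambda)a+\lambda v$, and form $\mathcal Z_t=\{z\in\mathcal Z:q_t(z)\le-\sigma\}$.
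   - If $\mathcal Z_t$ is empty, go to the next round. Otherwise let $p=\Pi_{\mathcal Z_t}(v)$ and take one of the following steps.
   - *Turn*, if $\|p-v\|>\lambda w_k$: set $v\leftarrow v+\gamma(p-v)$, where $\gamma=\lambda^2w_k^2/\|p-v\|^2$.
   - *Advance*, if $\|p-v\|\le\lambda w_k$: set $v\leftarrow p$ and $a\leftarrow a+\lambda^2(p-a)$.
3. Obtain $(m_{k+1},s_{k+1})$ from the guide.

---

Let $c_k=\sum_{t\in I_k}\nabla f_t(x_t)$, and let $\mathcal U_k=\{x\in\mathcal X:q_t(x)\le0\text{ for all }t\in I_k\}$ be the optimistic set of the epoch. We use three guides.

- **Guide A** keeps $s_k=0$ and sets $m_{k+1}=\Pi_{\mathcal U_k}(m_k-\eta c_k)$.
- **Guide B** starts at $s_1=D$ and projects $(m_k-\eta s_kc_k,\ s_k)\in\mathbb R^{d+1}$ onto the convex set of admissible pairs. If ever $\mathcal U_k=\{\mathbf 0\}$, the player plays $\mathbf 0$ from then on.
- **Guide C** keeps a probability measure and reports its mean and a measure of its dispersion. It is defined in the appendix.

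## V. Regret analysis

**Theorem 2:** Let Assumptions 1–4 hold, in any dimension. Algorithm 1 is safe with each guide. With the step sizes given in the proof, the following hold for all comparators $u_t\in\mathcal Y_t$ of path length at most $P$.

(a) Guide A gives $R_T(u)=\mathcal O(GD\,\kappa^{1/3}\sqrt{ST})$.

(b) Guide B gives $R_T^s=\mathcal O(GD(\sqrt T+\kappa^{2/3}))$.

(c) Guide C gives $R_T(u)=\mathcal O\big(GD(\sqrt{ST}+\kappa^{2/3}\log(2\kappa)S)\big)$.

Regret never exceeds $GDT$, so (c) matches Theorem 1 up to the logarithm. Parts (a) and (b) give two exact orders.

**Corollary 1:** Consider safe players under Assumptions 1–4, in the worst case over dimensions and action sets. The smallest $C(\kappa)$ for which $\mathbb E R_T^d\le C(\kappa)GD\sqrt{ST}$ is achievable for all $T$ and $P$ is $\Theta(\kappa^{1/3})$. The minimax static regret is $\Theta(GD\min\{T,\sqrt T+\kappa^{2/3}\})$.

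*Proof:* For the first lower bound, apply Theorem 1 with $T=\lceil\kappa^{2/3}S\rceil$. For the second, apply it with $P=0$, in which case $R_T^s=R_T^d$ on its instances. ∎

### A. Supporting lemmas

During epoch $k$, the points $a$, $v$ and $x_t$ stay in the convex hull of $\{a_k\}\cup\mathcal Z$. This hull lies in $\mathcal X$, has diameter at most $w_k$, and is within distance $w_k$ of $m_k$. Since $n_k^{3/2}\ge32\kappa\,(w_k/(w_k+s_k))^2$, we also have

$$4\kappa\lambda^3w_k^2\le\sigma . \tag{8}$$

We begin with safety.

**Lemma 4:** At the start of every round $t$, both $a$ and $x_t$ lie in $\mathcal Y_t$.

*Proof:* This holds for $t=1$. Suppose that it holds at $t$, so that $q_t(a)\le0$ and $q_t(x_t)\le0$. Let $a^+,v^+$ be the updated points and $x^+=(1-\lambda)a^+ +\lambda v^+$. The next action is $x^+$, or $a^+$ if a new epoch starts. It suffices to show that both lie in $\mathcal Y_{t+1}$. If $\mathcal Z_t$ is empty, this follows from Assumption 3.

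After a turn, $a^+=a$ and $x^+=(1-\gamma)x_t+\gamma((1-\lambda)a+\lambda p)$. Convexity gives $q_t(x^+)\le-\gamma\lambda\sigma$, while (8) gives

$$\kappa\|x^+-x_t\|^2=\kappa\gamma\lambda^4w_k^2\le\gamma\lambda\sigma .$$

Hence $x^+\in\mathcal Y_{t+1}$ by (6).

After an advance, $x^+=a+\lambda'(p-a)$ with $\lambda'=\lambda+(1-\lambda)\lambda^2\in[\lambda,1]$. Thus $q_t(x^+)\le-\lambda\sigma$. Moreover,

$$\|x^+-x_t\|\le\lambda^2\|p-a\|+\lambda\|p-v\|\le2\lambda^2w_k .$$

By (8), $\kappa\|x^+-x_t\|^2\le\lambda\sigma$, so again $x^+\in\mathcal Y_{t+1}$. Finally, $a^+$ lies on the segment from $a$ to $x^+$. ∎

Define the movement of the guide by $\Delta_k=\|m_{k+1}-m_k\|+|s_{k+1}-s_k|$. The next lemma shows that the anchor gains on the target unless the guide moves substantially.

**Lemma 5:** For every complete epoch, $w_{k+1}\le w_k+\Delta_k$. If $\Delta_k\le w_k/8$, then $w_{k+1}\le\frac34w_k$.

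*Proof:* The first claim holds because $\|a_{k+1}-m_k\|\le w_k$. It implies the second when $w_k=0$, so assume $w_k>0$ and $\Delta_k\le w_k/8$. The point $z=(a_k+m_{k+1})/2$ lies in $\mathcal Z$, and for every $t\in I_k$,

$$\begin{aligned}q_t(z)&=\tfrac12q_t(a_k)+\tfrac12q_t(m_{k+1})-\tfrac14\|m_{k+1}-a_k\|^2\\
&\le-\tfrac12s_{k+1}^2-\tfrac14\|m_{k+1}-a_k\|^2&&\text{(i)}\\
&\le-\tfrac16\big(s_{k+1}+\|m_{k+1}-a_k\|\big)^2&&\text{(ii)}\\
&\le-\tfrac16\big(\tfrac78\big)^2(s_k+w_k)^2\le-\sigma,&&\text{(iii)}\end{aligned}$$

where (i) uses Lemma 4 and (7), (ii) is Cauchy–Schwarz, and (iii) uses $\Delta_k\le w_k/8$. So $z$ belongs to every $\mathcal Z_t$ of the epoch.

The projection satisfies $\|p-z\|^2\le\|v-z\|^2-\|p-v\|^2$. An advance therefore does not increase $\|v-z\|^2$. By convexity, a turn decreases it by at least $\gamma\|p-v\|^2=w_k^2/n_k$. Its initial value is at most $w_k^2$, so there are at most $n_k$ turns and at least $3n_k$ advances.

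Consequently $a_{k+1}$ is a convex combination of $a_k$ and points of $\mathcal Z$, with weight at most $e^{-3}<\frac1{16}$ on $a_k$. Every point of $\mathcal Z$ is within $\frac9{16}w_k$ of $m_k$. Hence $\|a_{k+1}-m_k\|\le\frac58w_k$, and $w_{k+1}\le\frac34w_k$. ∎

We can now bound the regret in terms of the guide alone. Let $\bar u_k$ be the comparator in the first round of $I_k$, so that $\bar u_k\in\mathcal U_k$. Define

$$\phi_s(w):=w+\frac{Hw^2}{w+s},\qquad\phi_s(0):=0,$$

which is increasing in $w$.

**Lemma 6:** With $C_0=4000$,

$$R_T(u)\le\sum_k\Big[c_k^\top(m_{k+1}-\bar u_k)+C_0G\,\phi_{s_k}(\Delta_k)\Big]+5HGP .$$

*Proof:* Write $\alpha_k=\phi_{s_k}(w_k)$, $\beta_k=\phi_{s_k}(\Delta_k)$ and

$$E_k=\sum_{t\in I_k}\|x_t-m_{k+1}\|\le4n_k(w_k+\Delta_k).$$

The bounds on $\alpha_{k+1}$ below are needed only when epoch $k$ is complete.

If $\Delta_k\le w_k/8$, then $E_k\le\frac92\alpha_k$. Lemma 5 and $s_{k+1}\ge s_k-w_k/8$ give $\alpha_{k+1}=0$ when $w_k=0$, and otherwise

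$$\alpha_{k+1}\le\frac34w_k+H\frac{9w_k^2/16}{5w_k/8+s_k}\le\frac9{10}\alpha_k .$$

If $\Delta_k>w_k/8$, then $w_k+\Delta_k\le9\Delta_k$, so $E_k\le4\phi_{s_k}(9\Delta_k)\le324\beta_k$. Since $s_{k+1}\ge s_k-\Delta_k$,

$$\alpha_{k+1}\le9\Delta_k+\frac{81H\Delta_k^2}{8\Delta_k+s_k}\le81\beta_k .$$

As $\alpha_1=0$, summing gives $\sum\alpha_k\le810\sum\beta_k$, and hence $\sum E_k\le C_0\sum\beta_k$.

For $t\in I_k$, convexity of $f_t$ gives

$$f_t(x_t)-f_t(u_t)\le\nabla f_t(x_t)^\top(m_{k+1}-\bar u_k)+G\|x_t-m_{k+1}\|+G\|u_t-\bar u_k\| .$$

Epochs have length at most $4(1+H)\le5H$, so the last terms sum to at most $5HGP$. ∎

### B. Proof of Theorem 2

*Proof:* Safety is Lemma 4. Each guide minimizes $\eta c_k^\top m+B(\omega,\omega_k)$ over a convex set of states $\omega$, where $m$ is linear in $\omega$ and $B$ is a Bregman divergence. When the generating function is differentiable at $\omega_k$ and $\omega_{k+1}$, first-order optimality gives the usual three-point inequality

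$$\eta c_k^\top(m_{k+1}-\bar u_k)\le B(\bar\omega_k,\omega_k)-B(\bar\omega_k,\omega_{k+1})-B(\omega_{k+1},\omega_k), \tag{9}$$

where $\bar\omega_k$ is the state representing $\bar u_k$.

*(a)* If $HS>T$, the trivial bound $GDT$ suffices, so assume $HS\le T$. Here $B(m,m')=\frac12\|m-m'\|^2$, and the first two terms on the right of (9) sum to at most $D^2/2+DP\le D^2S$. Also $\phi_0(\Delta)\le2H\Delta$, and

$$2C_0GH\Delta-\frac{\Delta^2}{2\eta}\le2\eta C_0^2G^2H^2 .$$

Every complete epoch has at least $4H$ rounds, so there are at most $2T/H$ epochs. Lemma 6 yields

$$R_T(u)\le\frac{D^2S}\eta+4\eta C_0^2G^2HT+5HGDS .$$

With $\eta=D\sqrt S/(2C_0G\sqrt{HT})$, this is at most $(4C_0+5)GD\sqrt{HST}$.

*(b)* Fix $u\in\mathcal Y_1$, represented by the admissible pair $(u,0)$. Guide B minimizes the stated objective with

$$B\big((m,s),(m',s')\big)=\frac{\|m-m'\|^2+(s-s')^2}{2s'} .$$

Use the coordinates $(m,\zeta)$ with $\zeta=\|m\|^2+s^2$. In these coordinates (7) is linear, the admissible set is convex, and $B$ is the Bregman divergence of the convex function $-s=-\sqrt{\zeta-\|m\|^2}$. This function is differentiable where $s>0$.

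Suppose that $s_k>0$ and that $\mathcal U_k$ contains two points. Their midpoint is then admissible with some positive spread. Moving a fraction $\delta$ toward that state from any admissible state with $s=0$ changes the objective by at most $C'\delta-c'\sqrt\delta$, for some $C',c'>0$ independent of $\delta$. Thus $s_{k+1}>0$, and (9) holds.

Otherwise $\mathcal U_k=\{\mathbf 0\}$ and $u=\mathbf 0$. Then $(m_{k+1},s_{k+1})=(u,0)$, and (9) holds with its middle term read as zero. No further regret is incurred, so we end the analysis at this epoch.

Lowering the spread preserves admissibility, so the projection gives $s_{k+1}\le s_k\le D$. Since $B(\omega_{k+1},\omega_k)\ge\Delta_k^2/(4s_k)$,

$$\phi_{s_k}(\Delta_k)\le(H+\sqrt T)\frac{\Delta_k^2}{s_k}+\frac{s_k}{4\sqrt T}\le4(H+\sqrt T)B(\omega_{k+1},\omega_k)+\frac D{4\sqrt T} .$$

Choose $1/\eta=4C_0G(H+\sqrt T)$, and note that $B((u,0),(\mathbf 0,D))\le D$. Then (9) and Lemma 6 with $P=0$ give

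$$R_T^s\le4C_0GD(H+\sqrt T)+\tfrac14C_0GD\sqrt T .$$

Part (c) is proved in the appendix. ∎

## VI. Extension to infeasible measurements

Suppose that actions must still be feasible, but that the single measurement of $g_{t+1}$ in round $t$ may be taken at any point $y_t\in\mathcal X$. Full acceleration is then possible, even though the constraints change.

**Theorem 3:** Under Assumptions 1–4 and this feedback, there are safe players who attain the bounds of Theorem 2 with $\kappa^{1/4}$ in place of $\kappa^{1/3}$ and $\kappa^{1/2}$ in place of $\kappa^{2/3}$.

*Proof:* Modify Algorithm 1 as follows. Take $H=11\sqrt\kappa$, play $x_t=a$, and measure at $y_t=a+(v-a)/n_k$. Define $q_t$ with $y_t$ in place of $x_t$. When $\mathcal Z_t$ is nonempty, compute $p$ as before. If $\|p-v\|^2\le w_k^2/n_k$, move the anchor to $a^+=a+(p-a)/n_k$. Whether or not the anchor moves, set $v\leftarrow p$.

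When the anchor moves, $q_t(a^+)\le-\sigma/n_k$ by convexity. The choice of $H$ gives $\kappa w_k^2\le\sigma n_k^2$, so

$$\kappa\|a^+-y_t\|^2\le\kappa w_k^2/n_k^3\le\sigma/n_k .$$

The anchor thus remains feasible by (6).

In the proof of Lemma 5, each round without an advance now decreases $\|v-z\|^2$ by more than $w_k^2/n_k$, so that lemma still holds. Lemma 6 and the analyses of the guides use $\kappa$ only through $H$. ∎

At $P=0$ and $T=\lceil\kappa\rceil$, Theorems 1 and 3 separate the two kinds of feedback by a factor $\Omega(\kappa^{1/6})$ in worst-case regret.

## VII. Conclusion

For growing constraints and unrestricted dimension, the factor $\sqrt\kappa$ in the tuned guarantee of [1, Theorem 2] can be reduced to order $\kappa^{1/3}$ and no further. More precisely, not knowing the constraints costs an additive $GD\kappa^{2/3}S$, up to a factor $\log(2\kappa)$ and the trivial cap $GDT$. The exponent exceeds $1/2$ because measurements must be taken at feasible points.

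Our lower bound uses both high dimension and changing constraint functions, and its $\kappa^{2/3}$ term is not claimed without them. We also leave open whether the logarithm in Theorem 2(c) can be removed, and whether that bound can be attained efficiently or without knowing $P$.

## Appendix

### A. Proof of Theorem 2(c)

The divergence of Guide B pays for $\phi_s(\Delta)$, but it is very sensitive to movement of the comparator when $s$ is small. We construct a divergence that also pays for $\phi_s(\Delta)$ and is Lipschitz in the comparator.

For a probability measure $\mu$ on $\mathcal X$, let $m(\mu)$ be its mean and $\operatorname{Var}\mu=\mathbb E_\mu\|X-m(\mu)\|^2\le D^2/2$. For $(\xi,b)\in\mathbb R^d\times\mathbb R$, put $F_\mu(\xi,b)=\mu\{x:\xi^\top x\le b\}$. Let $\nu$ be $\sqrt{\pi/2}$ times the product of the standard Gaussian measure in $\xi$ and Lebesgue measure in $b$. Define

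$$W(\mu,\mu')=\int|F_\mu-F_{\mu'}|\,d\nu,\qquad s(\mu)=\int F_\mu(1-F_\mu)\,d\nu .$$

**Lemma 7:** For point masses, $W(\delta_x,\delta_y)=\|x-y\|$. In general, $W$ is at most the 1-Wasserstein distance, and hence at most $D$. Furthermore,

$$\|m(\mu)-m(\mu')\|\le W(\mu,\mu'),\qquad|s(\mu)-s(\mu')|\le W(\mu,\mu'),$$

$$s(\mu)^2\le\tfrac12\operatorname{Var}\mu,\qquad\int\big(F_\mu(1-F_\mu)\big)^{2/3}d\nu\le8D .$$

*Proof:* The first identity follows from $\mathbb E|\xi^\top z|=\sqrt{2/\pi}\,\|z\|$. Averaging it over a coupling gives the Wasserstein bound. The bound on means follows from $\int(F_\mu-F_{\mu'})\,db=\xi^\top(m(\mu')-m(\mu))$. The bound on spreads holds because $z(1-z)$ is $1$-Lipschitz on $[0,1]$.

For independent $X,X'\sim\mu$, the first identity gives $s(\mu)=\frac12\mathbb E\|X-X'\|$. Jensen's inequality then gives $s(\mu)^2\le\frac12\operatorname{Var}\mu$.

Finally, let $\sigma_\xi$ be the standard deviation of $\xi^\top X$. By Chebyshev's inequality,

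$$\int\big(F_\mu(1-F_\mu)\big)^{2/3}db\le\int\min\{1,(\sigma_\xi/|b|)^{4/3}\}\,db=8\sigma_\xi .$$

Since $\mathbb E\sigma_\xi\le\sqrt{\operatorname{Var}\mu}\le D/\sqrt2$, the integral over $\nu$ is at most $4\sqrt\pi D\le8D$. ∎

For $\epsilon>0$, let $\psi_\epsilon$ be a convex function on $[0,1]$ with

$$\psi_\epsilon''(z)=\frac1{z(1-z)+\epsilon\,(z(1-z))^{2/3}} .$$

It is continuously differentiable on $[0,1]$, because

$$\Lambda_\epsilon:=\int_0^1\psi_\epsilon''(z)\,dz\le4\int_0^{1/2}\frac{dz}{z+\epsilon z^{2/3}}\le12\log(1+1/\epsilon).$$

Let $d_\epsilon(z',z)$ be its Bregman divergence, which is $\Lambda_\epsilon$-Lipschitz in $z'$. Then

$$B_\epsilon(\mu',\mu):=\int d_\epsilon(F_{\mu'},F_\mu)\,d\nu$$

is finite, and it is $\Lambda_\epsilon$-Lipschitz in $\mu'$ with respect to $W$.

**Lemma 8:** With $W=W(\mu,\mu')$,

$$B_\epsilon(\mu',\mu)\ge\frac{W^2}{2(s(\mu)+W+8\epsilon D)} .$$

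*Proof:* For $\theta\in(0,1)$, let $F_\theta=(1-\theta)F_\mu+\theta F_{\mu'}$, which corresponds to a mixture of $\mu$ and $\mu'$. Taylor's formula gives

$$B_\epsilon(\mu',\mu)=\int_0^1(1-\theta)\int_{\{F_\mu\ne F_{\mu'}\}}(F_{\mu'}-F_\mu)^2\,\psi_\epsilon''(F_\theta)\,d\nu\,d\theta .$$

Lemma 7, applied to the mixture, gives $\int1/\psi_\epsilon''(F_\theta)\,d\nu\le s(\mu)+W+8\epsilon D$. The claim follows by applying Cauchy–Schwarz to the inner integral. ∎

We now define Guide C. Set

$$A=\sqrt{T/S},\qquad\epsilon=\frac1{AH},\qquad B=AB_1+HB_\epsilon,\qquad\eta=\frac1{19C_0G} .$$

Start from $\mu_1=\delta_{\mathbf 0}$, and let $\mu_{k+1}$ minimize $\eta c_k^\top m(\mu)+B(\mu,\mu_k)$ over probability measures on $\mathcal U_k$. A minimizer exists because this set of measures is compact, and the objective is continuous, in the Wasserstein distance. The guide reports $m_k=m(\mu_k)$ and $s_k=s(\mu_k)$. These pairs are admissible, since for $t\in I_k$,

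$$q_t(m_{k+1})+s_{k+1}^2\le q_t(m_{k+1})+\operatorname{Var}\mu_{k+1}=\mathbb E_{\mu_{k+1}}q_t\le0 .$$

*Proof of Theorem 2(c):* Differentiate the objective along the segment from $\mu_{k+1}$ to $\delta_{\bar u_k}$. Dominated convergence applies because $\psi_1'$ and $\psi_\epsilon'$ are bounded and continuous. The derivative at $\mu_{k+1}$ is nonnegative, which is (9) with $\omega_k=\mu_k$ and $\bar\omega_k=\delta_{\bar u_k}$.

The map $u\mapsto B(\delta_u,\mu)$ is Lipschitz with constant

$$\Lambda=A\Lambda_1+H\Lambda_\epsilon\le12\big(A+H\log(1+AH)\big)\le24A+12H\log(1+H^2),$$

where we used $1+AH\le(1+H^2)(1+A/H)$. The first two terms on the right of (9) therefore sum to at most $\Lambda(D+P)=\Lambda DS$.

Write $W=W(\mu_k,\mu_{k+1})$, and evaluate all divergences at $(\mu_{k+1},\mu_k)$. Lemma 7 gives $\Delta_k\le2W$, $W\le D$ and $s_k\le D/2$. For $W>0$, Lemma 8 then gives

$$2W\le\frac{AW^2}D+\frac DA\le19AB_1+\frac DA,$$

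$$\frac{W^2}{W+s_k}\le\frac{W^2}{W+s_k+8\epsilon D}+8\epsilon D\le2B_\epsilon+8\epsilon D .$$

It follows that

$$\phi_{s_k}(\Delta_k)\le2W+\frac{4HW^2}{W+s_k}\le19B(\mu_{k+1},\mu_k)+\frac{33D}A ,$$

and the resulting bound is trivial when $W=0$.

Insert this bound and (9) into Lemma 6. The terms $B(\mu_{k+1},\mu_k)$ cancel by the choice of $\eta$. As there are at most $T$ epochs,

$$R_T(u)\le19C_0G\Lambda DS+\frac{33C_0GDT}A+5HGP=\mathcal O\Big(GD\big(\sqrt{ST}+SH\log H\big)\Big).$$

Substituting $H=11\kappa^{2/3}$ completes the proof. ∎
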